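# Tight Bounds on Stationary Equilibria of Active Cyber Defense Against a Stronger but Costly Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Xu and Yi modeled active cyber defense as a differential game and proposed equilibria with at most two thresholds per player. They considered the extension to unequal maximal powers straightforward. We determine how far this extension can go when defense is affordable, attack is sufficiently expensive, and the players have the same base power. Strategies are stationary and continuous almost everywhere, with trajectories in the sense of Krasovskii. If the attacker's maximal power is at most the defender's, a two-threshold equilibrium exists. If it is larger by any amount, no equilibrium exists. The smallest error of an approximate equilibrium with total variation at most $N$ is then $\Theta(N^{-2})$, and it is $\Theta(N^{-1})$ for bang-bang strategies. Step strategies with a single intermediate defense level attain the optimal order.

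## 1 Introduction

In active cyber defense, the defender recovers compromised computers with software that spreads in the same way as malware. Lu, Xu and Yi [9] studied this contest when both sides pay for their effort. Their Theorem 5 lists simple equilibria: generically, each player exerts full effort on one interval of network states and none elsewhere. In particular, an attacker whose advanced tools are too expensive never uses them.

That study gives both players the same range of power, and remarks that different ranges are easy to accommodate [9, Section 5]. Exact equality is unlikely in practice. It is therefore natural to ask whether simple equilibria survive when the attacker holds a slightly stronger tool that is too expensive for routine use. We show that they do not, and we find how complicated any replacement must be.

### 1.1 Our Contributions

We keep the dynamics, linear costs and common base power of [9], and let the maximal powers $a_B$ and $a_R$ differ. We work in the regime of affordable defense and expensive attack, which is the third row of Table 1 in [9]. Equilibria are stationary, in the sense of Definition 1.

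First, for $a_R\le a_B$ we give an exact two-threshold equilibrium (Theorem 1). It corrects the lower threshold in [9] and serves as our baseline.

Second, for $a_R>a_B$ we construct approximate equilibria with $O(n)$ thresholds (Theorem 2). Their error is $O(1/n)$ with bang-bang strategies, and $O(1/n^2)$ when the defender has one additional effort level.

Third, we prove that both rates are optimal under an explicit further condition (H) on the costs (Theorem 3). This is the main result. The inverse-square bound covers all strategies of bounded variation. The proof also excludes exact equilibria among all almost everywhere continuous strategies, including those with infinitely many jumps.

Section 2 discusses earlier work and Section 3 defines the game. Sections 4 and 5 treat the two orderings of the maximal powers, and Section 6 lists open problems. The proofs are in the Appendix. We use the following notation.

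| | |
|---:|:---|
| $x$ | log-odds of the portion $i_B$ of secure nodes |
| $A,\ C$ | maximal efforts of the defender and the attacker |
| $\kappa_B,\ \kappa_R$ | their unit costs of effort |
| $U,\ V$ | their strategies |
| $X,\ Y$ | their normalized costs |
| $P,\ Q$ | their best-response costs |
| $N$ | size of a strategy pair, measured by total variation |

## 2 Related Work

Active cyber defense dynamics on networks was introduced in [14] and extended in [15]. Paarporn and Xu [10] study contagion with active defenders and the allocation of investment among them. These papers do not address feedback equilibria of the game in [9].

For differential games on the line, Cardaliaguet and Plaskacz [2] and Bressan and Priuli [1] obtain existence and uniqueness in special classes. Priuli [11] gives nonsmooth costs for which the Hamilton–Jacobi system has no admissible solution. Jaakkola and Wagener [8] develop best responses to discontinuous Markov strategies, and [4] gives a stochastic stopping game without a pure Markov equilibrium. We know of no earlier matching bounds on the variation needed for approximate feedback equilibria.

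The closest work is by Dawid, Keoula and Kort [3]. In an entry game, they find an equilibrium in which one player's value jumps at a threshold, and they relate its existence to the bounds on effort. The same mechanism underlies Theorem 1, whose lower threshold is an indifference point of the kind found by Skiba [13] and Sethi [12]. Our lower bound must also exclude equilibria of every other shape, and do so quantitatively. Halting investment by a credible threat, as in Theorem 2, goes back to Fudenberg and Tirole [6]. Equilibria in which each player keeps the other indifferent are studied in [7].

## 3 The Active Cyber Defense Game with Unequal Powers

The portion $i_B\in(0,1)$ of secure nodes evolves by
$$\frac{di_B}{dt}=(\alpha_B-\alpha_R)\,i_B(1-i_B),\qquad \alpha_B=b+\pi_B(a_B-b),\quad \alpha_R=b+\pi_R(a_R-b),$$
where $a_B,a_R>b$ and $\pi_B,\pi_R\in[0,1]$. With $z,k_B,k_R>0$, the defender and the attacker respectively minimize
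$$J_B=\int_0^\infty e^{-zt}(1-i_B+k_B\pi_B)\,dt,\qquad J_R=\int_0^\infty e^{-zt}(i_B+k_R\pi_R)\,dt .$$

Measure time in units of $1/z$, and write $i_B=\sigma(x)=1/(1+e^{-x})$. Put
$$A=\frac{a_B-b}{z},\quad C=\frac{a_R-b}{z},\quad \kappa_B=\frac{k_B}{A},\quad \kappa_R=\frac{k_R}{C}.$$
A *path* consists of measurable efforts $u_t=A\pi_B\in[0,A]$ and $v_t=C\pi_R\in[0,C]$, together with a trajectory satisfying $\dot x_t=u_t-v_t$. Define
$$g_B=\sigma'/\kappa_B,\qquad g_R=\sigma'/\kappa_R,\qquad \beta=g_B-1,\qquad \gamma=1-g_R .$$
Integration by parts gives $zJ_B=1-\sigma(x_0)+\kappa_BX$ and $zJ_R=\sigma(x_0)+\kappa_RY$, where
$$\begin{aligned}X&=\int_0^\infty e^{-t}(u-g_B\dot x)\,dt=\int_0^\infty e^{-t}(v-\beta\dot x)\,dt,\\ Y&=\int_0^\infty e^{-t}(v+g_R\dot x)\,dt=\int_0^\infty e^{-t}(u-\gamma\dot x)\,dt.\end{aligned}\tag{1}$$

Throughout the paper we assume
$$\kappa_B<\tfrac14<\kappa_R.\tag{2}$$
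Then $\bar g:=\max g_R<1$, and $\beta>0$ exactly on an interval $(s_1,s_2)$. The thresholds of [9] are $i_1=\sigma(s_1)$ and $i_2=\sigma(s_2)$.

*Strategies* are functions $U:\mathbb R\to[0,A]$ and $V:\mathbb R\to[0,C]$ that are continuous almost everywhere (a.e.). Let $U_*$ and $U^*$ be the lower and upper semicontinuous envelopes of $U$. A path *obeys* $U$ if $U_*(x_t)\le u_t\le U^*(x_t)$ for a.e. $t$, and likewise for $V$. This is Krasovskii's convention, applied to each strategy. It forces $u_t=U(x_t)$ while the state moves, and it allows the state to rest at a discontinuity. A *play* is a path that obeys both strategies.

Let $P(x)$ be the infimum of $X$ over paths from $x$ that obey $V$. Let $Q(x)$ be the infimum of $Y$ over paths from $x$ that obey $U$.

**Definition 1.** The pair $(U,V)$ is an *$\varepsilon$-equilibrium* if from every $x$ some play has $X\le P(x)+\varepsilon$ and $Y\le Q(x)+\varepsilon$. A $0$-equilibrium is an *equilibrium*. The *size* of the pair is
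$$N=1+\operatorname{Var}(U)/A+\operatorname{Var}(V)/C\in[1,\infty].$$
The pair is *bang-bang* if $U$ takes values in $\{0,A\}$ and $V$ in $\{0,C\}$.

Strategies with $k$ monotone pieces have size $O(k)$. Hence a lower bound on size also bounds the number of thresholds.

## 4 Nash Equilibrium When the Attacker Is Not Stronger

The integral $\int_x^{s_2}e^{-y/A}\beta(y)\,dy$ is positive for $x\in[s_1,s_2)$. It decreases strictly to $-\infty$ as $x$ decreases from $s_1$. Let $s_0<s_1$ be its zero.

**Theorem 1.** *Suppose (2) holds and $a_R\le a_B$. Then $U=A\mathbf 1_{(s_0,s_2)}$, $V=0$ is an equilibrium.*

The proof is in Appendix A. It also shows that $P<0$ on $(s_0,s_1)$ when $V=0$. Thus the defender in Table 1 of [9], who is idle on that interval, has a profitable deviation.

The *cyber security implication* is that the defender should invest from a smaller foothold than $i_1$. The attacker's cost jumps upward at $s_0$, so it would gain by pushing the state slightly back across that point. Only its lack of power prevents this.

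## 5 Approximate Nash Equilibria When the Attacker Is Stronger

### 5.1 A Construction

When $a_R>a_B$, the attacker can cross any threshold, so its best-response cost cannot jump. We therefore divide $[s_1,s_2]$ into short cells. In the left part of a cell the attacker pushes the state back, and in the right part the defender advances. The two parts meet where the attacker's costs agree. While retreating, the defender spends a token effort $\mu$, which makes the attacker want to finish the push. This wasted effort is the only source of error.

**Theorem 2.** *Suppose (2) holds and $a_R>a_B$. Let $n$ be a positive integer with $\ell:=(s_2-s_1)/n\le4\kappa_BA$, and let $\mu\in[\ell,A]$. There are step strategies $U$ with values in $\{0,\mu,A\}$ and $V$ with values in $\{0,C\}$ that form an $\varepsilon$-equilibrium with*
$$N=4n+1,\qquad \varepsilon=\frac{\mu\ell}{C-\mu}.$$
*In the equilibrium plays the attacker responds exactly optimally, and $x$ moves by at most $\ell$.*

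The proof is in Appendix A. Taking $\mu=A$ gives a bang-bang pair with error $O(1/n)$. Taking $\mu=\ell$ gives error $O(1/n^2)$.

### 5.2 Matching Lower Bounds

For the lower bounds we assume in addition that
$$\kappa_R\ge1\qquad\text{or}\qquad \frac1{\kappa_B}+\frac1{\kappa_R}\le8.\tag{H}$$
The first alternative covers every $\kappa_B<1/4$. The second admits values of $\kappa_R$ arbitrarily close to $1/4$.

We first describe the idea. Where both players spend, an exact equilibrium must satisfy $P'\le\beta$ and $Q'\ge\gamma$. In an $\varepsilon$-equilibrium, these inequalities can fail substantially on $\{P>h\}$ only on a set of measure $O(\varepsilon N/h)$. On the other hand, the strategies are nearly constant on most intervals much shorter than $1/N$. If $\varepsilon N^2$ is small, both facts apply at a common scale, and together they force the nonnegative function $Q$ below zero.

**Theorem 3.** *Suppose (2) and (H) hold and $a_R>a_B$. There is $c>0$, depending only on the parameters of the game, such that:*

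1. *there is no equilibrium, of finite or infinite size;*
2. *every $\varepsilon$-equilibrium of finite size $N$ has $\varepsilon\ge c/N^2$;*
3. *every bang-bang $\varepsilon$-equilibrium of finite size $N$ has $\varepsilon\ge c/N$.*

The proof is in Appendices B and C. It uses compactness and gives no numerical value for $c$. Combining Theorems 2 and 3 yields the following.

**Corollary 1.** *Under the assumptions of Theorem 3, the infimum of $\varepsilon$ over $\varepsilon$-equilibria of size at most $N$ is $\Theta(N^{-2})$ as $N\to\infty$. Over bang-bang pairs it is $\Theta(N^{-1})$.*

For example, take $b=0$, $a_B=1/2$, $k_Bz=1/16$ and $k_Rz=1$. Two thresholds give an exact equilibrium for $0<a_R\le1/2$, whereas Theorem 3 applies for every $a_R\in(1/2,1]$.

In this regime, the *cyber security implications* are as follows.

- A tool that exceeds the defender's power affects the equilibrium analysis however small its advantage and however high its price.
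- No fixed number of thresholds achieves arbitrary accuracy. Error $\varepsilon$ requires order $\varepsilon^{-1/2}$ of them.
- One low defense level, tuned to $\varepsilon$, reduces that number from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/2}$. Further levels improve at most the constant.

## 6 Conclusion

Under (2) and (H), the game has a stationary equilibrium exactly when $a_R\le a_B$. Beyond that boundary we have found the optimal trade-off between accuracy and size.

Three questions remain open. What happens when (2) holds but (H) fails? How does $c$ behave as $a_R\downarrow a_B$? Do the same rates hold when the base powers also differ?

## A Proofs of Theorems 1 and 2

Let $\phi,\psi$ be bounded piecewise $C^1$ functions with finitely many breakpoints. Along a path on which $\phi(x_t)$ and $\psi(x_t)$ jump finitely often, integration by parts gives
$$X=\phi(x_0)+\int_0^\infty e^{-t}\rho_B\,dt+\sum e^{-t}\Delta\phi,\qquad Y=\psi(x_0)+\int_0^\infty e^{-t}\rho_R\,dt+\sum e^{-t}\Delta\psi.\tag{3}$$
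The sums run over the jumps, and
$$\rho_B=v-\phi+(\phi'-\beta)\dot x,\qquad \rho_R=u-\psi+(\psi'-\gamma)\dot x .$$
At a.e. time spent at a breakpoint, $\dot x=0$, so $\rho_B=v-\phi$ and $\rho_R=u-\psi$.

We use three kinds of interval. In the table, $\rho_B$ is computed for paths obeying $V$, and $\rho_R$ for paths obeying $U$.

| Kind | $(U,V)$ | $\phi$ | $\psi$ | $\rho_B$ | $\rho_R$ |
|---|---|---|---|---|---|
| idle | $(0,0)$ | $0$ | $0$ | $-\beta u$ | $\gamma v$ |
| advance | $(A,0)$ | $\phi'=\beta+\frac\phi A$ | $\psi'=\frac\psi A-g_R$ | $-\phi(1-\frac uA)$ | $v(1-\frac\psi A)$ |
| retreat | $(\mu,C)$ | $\phi'=g_B-\frac\phi C$ | $\psi'=\gamma+\frac{\mu-\psi}{C-\mu}$ | $u(1-\frac\phi C)$ | $\frac{(\mu-\psi)(C-v)}{C-\mu}$ |

On a retreat interval we set $\phi=\psi=0$ at the left endpoint. On an advance interval we set $\phi=\psi=0$ at the right endpoint $r'$, so that
$$\phi(x)=-\int_x^{r'}e^{-(y-x)/A}\beta(y)\,dy,\qquad \psi(x)=\int_x^{r'}e^{-(y-x)/A}g_R(y)\,dy\le\min\{A,\,r'-x\}.$$

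*Proof of Theorem 1.* Let $(s_0,s_2)$ be an advance interval and let the rest of the line be idle. Then $\phi$ is continuous, and it is negative on $(s_0,s_2)$. Also $\beta\le0$ on the idle part. Hence $\rho_B,\rho_R\ge0$.

The only discontinuity of $\psi$ is at $s_0$. A path obeying $U$ has $\dot x\ge A-C\ge0$ in $(s_0,s_2)$, so $\psi(x_t)$ jumps at most once, and upward. By (3), $P\ge\phi$ and $Q\ge\psi$.

Consider the play that advances to $s_2$ if it starts in $(s_0,s_2)$, and otherwise rests with zero effort. It has $\rho_B=\rho_R=0$ and no jumps, so it attains both bounds. □

*Proof of Theorem 2.* Divide $[s_1,s_2]$ into $n$ cells $[r,r']$ of length $\ell$. Outside $[s_1,s_2]$ and at all cell endpoints, put $U=V=\phi=\psi=0$.

In a cell, the retreat solution for $\psi$ vanishes at $r$ and is positive at $r'$. The advance solution is positive at $r$ and vanishes at $r'$. Let $m\in(r,r')$ be their first meeting point. Make $(r,m)$ a retreat interval and $[m,r')$ an advance interval. Each cell adds $4$ to the size.

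The function $\psi$ is continuous, and $\psi\le\ell\le\mu\le A$. Thus $\rho_R\ge0$, including at $m$, where $U_*(m)=\mu$. So $Q\ge\psi$.

On advance intervals $\phi\le0$. On retreat intervals $0\le\phi\le\ell/(4\kappa_B)\le C$. Thus $\rho_B\ge0$. A path obeying $V$ has $\dot x\le A-C<0$ in $(r,m)$, so it cannot reach $m$ from the left. Hence $\phi(x_t)$ jumps at most once per cell, and upward. So $P\ge\phi$.

Take the play that moves from $(r,m)$ to $r$, or from $[m,r')$ to $r'$, and otherwise rests with zero effort. It has no jumps and $\rho_R=0$, so $Y=\psi(x_0)$. It has $\rho_B=0$ except during a retreat, when $\rho_B\le\mu$. A retreat lasts at most $\ell/(C-\mu)$, so $X\le\phi(x_0)+\mu\ell/(C-\mu)$. □

## B Estimates for Approximate Equilibria

Assume (2) and $A<C$. Fix an $\varepsilon$-equilibrium with $\varepsilon\ge0$ sufficiently small. For each $x$, fix a play as in Definition 1 and call it *the play from $x$*. The letter $K$ denotes positive constants that may change between occurrences but do not depend on $U,V,\varepsilon$. Write $f^\pm=\max(\pm f,0)$. All costs are bounded in absolute value by $K$.

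Every play is monotone. Indeed, a Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. So for a.e. level $y$, every visit to $y$ has the same nonzero velocity $U(y)-V(y)$. A non-monotone play would cross an interval of levels in both directions.

Let $X_t,Y_t$ be the costs of the tail of the play from time $t$. By (1),
$$\dot X_t=X_t-v_t+\beta\dot x_t,\qquad \dot Y_t=Y_t-v_t-g_R\dot x_t.\tag{4}$$
A player may follow the play for a while and then deviate. Hence
$$M^B_t=e^{-t}(X_t-P(x_t))\quad\text{and}\quad M^R_t=e^{-t}(Y_t-Q(x_t))$$
are nonincreasing, with values in $[0,\varepsilon]$. In particular, for $t\le1$ the tail costs exceed $P(x_t)$ and $Q(x_t)$ by at most $e\varepsilon$.

**Lemma 1.** *We have*
$$0\le Q\le\min\{U_*,\ \bar gA,\ (1-\sigma)/\kappa_R\},\qquad \min\{P,A\}\le V_*.$$
*For $x<y$, we have $|Q(y)-Q(x)|\le K(y-x)$ and $P^+(y)\le P^+(x)+K(y-x)$.*

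*Proof.* The integrand $v+g_R\dot x$ equals $g_Ru+\gamma v\in[0,C]$, so $Q\ge0$. Resting at $x$ costs the attacker $U_*(x)$. If $V_*(x)\le A$, the defender can rest at cost $V_*(x)$.

The attacker also has a *passive* path, with $v=0$. It follows $\dot x=U(x)$ until the first zero of $U_*$, and rests there with $u=0$ if it arrives. Before that zero, $U$ is locally bounded away from $0$, so $t=\int dx/U$ defines the motion. The cost $\int e^{-t}g_R\dot x\,dt$ is at most $\bar gA$ and at most $(1-\sigma(x))/\kappa_R$. Switching to a nearly optimal path if $y$ is reached gives $Q(x)\le Q(y)+\bar g(y-x)$.

The defender's passive path from $y$, with $u=0$, similarly gives $P(y)\le P^+(x)+K(y-x)$. Finally, effort $v=C$ takes the attacker from $y$ to $x$ within time $(y-x)/(C-A)$, so $Q(y)\le Q(x)+K(y-x)$. □

The next lemma compares $P$ with solutions of
$$p'=\beta-p^-/A.\tag{5}$$

**Lemma 2.** *Consider the play from $x$, and let $x_1$ be its state at time $1$.*

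1. *If it is nondecreasing, then $\int_0^1|v_t-X_t^+|\,dt\le K\varepsilon$. Also $|P-p|\le K\varepsilon$ on $[x,x_1]$, where $p$ solves (5) with $p(x)=P(x)$. If moreover $P\le-\zeta$ on $[x,y]\subseteq[x,x_1]$, where $2e\varepsilon<\zeta\le1$, then*
$$Q(y)-Q(x)\le\int_x^y(Q/A-g_R)+K\varepsilon/\zeta.\tag{6}$$
2. *If it is nonincreasing, then $\int_0^1(u_t-X_t)^+dt\le K\varepsilon$.*
3. *If $Q(x)-P(x)>K\sqrt\varepsilon$, then $x_1\ge x+(Q(x)-P(x))/K$.*
4. *On each compact interval, $P\le K(Q+\varepsilon)$, with $K$ depending on the interval.*

*Proof.* Let $\theta_t\in[0,1/2]$ be measurable and vanish for $t>1$. Run the same trajectory on the faster clock $\tau(t)=\int_0^t(1-\theta)$, keeping the attacker's effort. This path obeys $V$, and it is feasible if $v+\dot x/(1-\theta)\in[0,A]$. It costs the defender $\int_0^\infty e^{-\tau}((1-\theta)v-\beta\dot x)\,dt$. Integrating the derivative of $e^{-\tau}X_t$ shows that the saving is $\int_0^1e^{-\tau}\theta(v-X_t)\,dt$, and this is at most $\varepsilon$.

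We may reset $\theta$ to zero wherever $v<X_t$. The same argument applies to the attacker if $u-\dot x/(1-\theta)\in[0,C]$. Under the respective feasibility conditions, we obtain
$$\int_0^1\theta(v-X_t)^+dt\le e\varepsilon,\qquad \int_0^1\theta(u-Y_t)^+dt\le e\varepsilon.\tag{7}$$

*Part 1.* Here $v\le u\le A$. The choice $\theta=(A-u)/(2A)$ is feasible for the defender, and $\theta=v/(2A)$ is feasible for the attacker. Therefore
$$R:=(A-u)(v-X_t)^++v(u-Y_t)^+\quad\text{satisfies}\quad\int_0^1R\,dt\le K\varepsilon .$$
Put $f=(v-X_t^+)^+$. Since $f\le v$ and $f\le(v-X_t)^+$, we have $(A-Y_t)f\le R$. Lemma 1 gives $A-Y_t\ge(1-\bar g)A-e\varepsilon$, so $\int_0^1f\le K\varepsilon$. Since $V_*(x_t)\le v\le A$, the defender can rest at $x_t$, so $X_t^+\le v+e\varepsilon$. This proves the first assertion.

Next, $0\le X_t^-(A-\dot x)\le R+Kf$, so
$$\int_0^1X_t^-(A-\dot x)\,dt\le K\varepsilon.\tag{8}$$
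By (4),
$$\dot X_t=(\beta-X_t^-/A)\dot x+(X_t^+-v)-X_t^-(A-\dot x)/A.$$
The last two terms have $L^1[0,1]$ norm at most $K\varepsilon$. Gronwall's inequality gives $|X_t-p(x_t)|\le K\varepsilon$ for $t\le1$, which proves the second assertion.

Until the play reaches $y$, we have $X_t^-\ge\zeta/2$. By (8), the integral of $A-\dot x$ over that period is at most $K\varepsilon/\zeta$. Now (6) follows by integrating
$$\dot Y_t\le(Y_t/A-g_R)\dot x+Y_t(A-\dot x)/A.$$

*Part 2.* Here $u\le v$, and $X_t\ge0$ by (1). Take $\theta=u/(2v)$, with $\theta=0$ when $v=0$. This is feasible for the defender, and $\theta(v-X_t)^+\ge(u-X_t)^+/2$. Apply (7).

*Part 3.* The function $Z_t=Y_t-X_t$ is bounded and $K$-Lipschitz. If the play is nonincreasing, Part 2 and $Y_t\le u_t+e\varepsilon$ give $\int_0^1Z_t^+\le K\varepsilon$. Hence $Z_0\le K\sqrt\varepsilon$, which the hypothesis excludes.

For any nondecreasing play, put $d=x_1-x$. Equation (4) gives $Z_1=eZ_0+O(d)$. Lemma 1 and Part 1 give $Z_1=Z_0+O(d+\varepsilon)$. Therefore
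$$|Q(x)-P(x)|\le K(d+\varepsilon),\tag{9}$$
and Part 3 follows.

*Part 4.* For a nonincreasing play,
$$X=\int_0^\infty e^{-t}(u+g_B|\dot x|)\,dt\le K\int_0^\infty e^{-t}(u+\gamma|\dot x|)\,dt=KY.$$
For a nondecreasing play, $Y\ge e^{-1}\int_x^{x_1}g_R\ge d/K$, and (9) applies. □

By Lemma 1, $Q$ and $P^+$ are differentiable a.e.

**Lemma 3.** *Fix a compact interval $I$ and $\eta>0$. There is $K=K(I,\eta)$ such that, for $K\varepsilon<h\le A$, the set*
$$E=\{x\in I:\ P(x)>h,\ \ \max\{P'(x)-\beta(x),\ \gamma(x)-Q'(x)\}>\eta\}$$
*has measure at most $K\varepsilon N/h$ when $N<\infty$. If $\varepsilon=0$, then $E$ is null even when $N=\infty$.*

*Proof.* After discarding a null set, $U,V$ are continuous and $P,Q$ are differentiable at every point of $E$. On $E$, Lemmas 1 and 2(4) give $V\ge h$ and $U\ge Q\ge h/K$. Following a passive path for a short time and then a nearly optimal one yields, on $E$,
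$$V-P\ge V(P'-\beta),\qquad U-Q\ge U(\gamma-Q').$$
Thus, at a.e. time when a chosen play is in $E$,
$$\begin{aligned}-e^t\dot M^B_t&=V-P+(P'-\beta)(U-V)\ge U(P'-\beta),\\ -e^t\dot M^R_t&=U-Q+(Q'-\gamma)(U-V)\ge V(\gamma-Q').\end{aligned}$$
One of the right-hand sides is at least $\eta h/K$. Both $M^B$ and $M^R$ are nonincreasing and fall by at most $\varepsilon$. So the play spends at most $K\varepsilon/h<1$ of the period $[0,1]$ in $E$.

For $x\in E$, let $I_x$ be the closed interval between $x$ and $x_1$. It is nondegenerate by the last sentence. Monotonicity of the play gives
$$|E\cap I_x|\le\frac{K\varepsilon}{h}\operatorname*{ess\,sup}_{t\le1}|\dot x_t|.\tag{10}$$
The interiors of the intervals $I_x$ cover all but countably many points of $E$. This settles the case $\varepsilon=0$.

Now let $N<\infty$. Let $\nu$ be the Stieltjes measure of the increasing function
$$y\mapsto y+\operatorname{Var}(U;(-\infty,y])+\operatorname{Var}(V;(-\infty,y]).$$
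On $[0,1]$, the velocity has mean $\pm|I_x|$ and essential oscillation at most $\nu(I_x)-|I_x|$. So the supremum in (10) is at most $\nu(I_x)$.

Any compact subset of $E$ covered by the interiors has a minimal finite cover by intervals $I_x$. In such a cover, no point lies in three intervals. All of them lie within distance $C$ of $I$, so their $\nu$-measures sum to at most $KN$. Summing (10) and using inner regularity finishes the proof. □

## C Proof of Theorem 3

Suppose one of the three assertions fails. We obtain a sequence of $\varepsilon_n$-equilibria $(U_n,V_n)$ of sizes $N_n$, and choose positive scales $h_n,\ell_n\to0$ as follows. Here $a_n\ll b_n$ means $a_n/b_n\to0$.

- *Case 1.* The sequence repeats one exact equilibrium. Take $h_n=n^{-2}$ and $\ell_n=n^{-1}$.
- *Case 2.* We have $\varepsilon_nN_n^2\to0$. Take $\sqrt{\varepsilon_n}\ll h_n\ll\ell_n\ll1/N_n$.
- *Case 3.* The pairs are bang-bang and $\varepsilon_nN_n\to0$. Take $\varepsilon_nN_n\ll h_n$ and $\varepsilon_n\ll\ell_n\ll1/N_n$.

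Define the defect
$$D_n=\mathbf 1_{\{P_n>h_n\}}\big[(P_n'-\beta)^++(\gamma-Q_n')^+\big].$$
It is uniformly bounded by Lemma 1. By Lemma 3, it tends to $0$ in $L^1_{\rm loc}$ in all three cases.

The function $P_n^+(x)-Kx$ is nonincreasing, so an increment of $P_n^+$ is at most the integral of its derivative. Hence, if $P_n>h_n$ on $(x,y)$,
$$Q_n(y)-Q_n(x)\ge\int_x^y(\gamma-D_n),\qquad P_n^+(y)-P_n^+(x)\le\int_x^y(\beta+D_n).\tag{11}$$
On a general interval, the same bounds hold with an additional error $K|\{P_n\le h_n\}\cap(x,y)|$.

By the theorems of Arzelà–Ascoli and Helly, we may assume that $Q_n\to Q$ locally uniformly and $P_n^+\to\Pi$ pointwise. From now on $Q$ denotes this limit. It is Lipschitz, and $0\le Q\le(1-\sigma)/\kappa_R$. Also, $\Pi(x)-Kx$ is nonincreasing. By dominated convergence, whenever $\Pi>0$ on $(x,y)$,
$$Q(y)-Q(x)\ge\int_x^y\gamma,\qquad \Pi(y)-\Pi(x)\le\int_x^y\beta.\tag{12}$$

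**Step 1: $\Pi=0$ on $(-\infty,s_1]$.** Suppose $\Pi(y)>0$, and put $a=\sup\{x<y:\Pi(x)=0\}$. This is finite by (12), because $Q$ is bounded and $\gamma\ge1-\bar g$. The one-sided Lipschitz bound gives $\Pi(a)=0$, so $a$ is the last zero of $\Pi$ before $y$. Then $0<\Pi(y)\le\int_a^y\beta$, which forces $y>s_1$.

**Step 2: continuation.** Suppose $p$ solves (5), $P_n(x)\to p(x)$, and $Q>p$ on $[x,y]$. We claim that $P_n\to p$ uniformly on $[x,y]$.

Take any point of $[x,y]$ at which $P_n\to p$. By Lemma 2(3), for large $n$ the play from that point advances in unit time by at least $\min_{[x,y]}(Q-p)/K$. By Lemma 2(1), the convergence extends uniformly over that distance. Finitely many repetitions prove the claim. Inequality (6) then gives $Q'\le Q/A-g_R$ a.e. on the part of $[x,y]$ where $p<0$.

**Step 3: $Q(s_1)=0$.** Otherwise let $(a,s_1]$ be the maximal interval ending at $s_1$ on which $Q>0$. Fix $x\in(a,s_1)$. By Step 1, a subsequence of $P_n(x)$ has a nonpositive limit. Let $p$ solve (5) with this value at $x$.

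Since $p'\le\beta<0$ on $[x,s_1)$, we have $p<0$ on $(x,s_1]$, and Step 2 applies on $[x,s_1]$. Along the subsequence,
$$P_n(s_1)\to p(s_1)\le\int_x^{s_1}\beta.$$
The $P_n$ are uniformly bounded and $\beta(-\infty)=-1$, so $a$ is finite. Hence $Q(a)=0$. Since $x$ was arbitrary, Step 2 also gives $Q'\le Q/A$ a.e. on $(a,s_1)$. Gronwall's inequality yields $Q(s_1)=0$, a contradiction.

**Step 4: $\Pi=0$ on $[s_1,s_1+\delta]$ for some $\delta>0$.** Choose $\delta$ so that $s_1+2\delta<s_2$ and $\gamma-\beta\ge c_0>0$ on $[s_1-\delta,s_1+\delta]$. We first show that, after shrinking $\delta$,
$$a\in[s_1,s_1+\delta],\quad y>a,\quad \Pi>0\text{ on }(a,y)\quad\Longrightarrow\quad\int_a^y(\gamma-\beta)>0.\tag{13}$$
This is the only use of (H).

If $1/\kappa_B+1/\kappa_R\le8$, then $\gamma-\beta=2-g_B-g_R$ is positive except possibly at $0$, and (13) follows.

Suppose instead that $\kappa_R\ge1$. By (12), $\int_a^y\gamma\le(1-\sigma(y))/\kappa_R$. This rearranges to $y-a\le(1-\sigma(a))/\kappa_R<1$. So it suffices that the average of $\gamma-\beta$ over $[a,a+\xi]$ be positive for $0\le\xi\le1$. By continuity and compactness we need only check $a=s_1$, where the case $\xi=0$ is clear.

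Put $w=e^\xi-1$ and $\lambda=\kappa_B/\kappa_R$. Since $\kappa_B=i_1(1-i_1)$, we have $\lambda\le\min\{i_1,1/4\}$ and
$$\int_{s_1}^{s_1+\xi}(g_B+g_R)=\frac{(1+\lambda)w}{1+i_1w}.$$
If $w\ge1$, this is at most $w\le(e-1)\xi$. If $w\le1$, it is at most $5\xi/(4\ln2)$. Both bounds are below $2\xi$ for $\xi>0$, which proves (13).

Now suppose $\Pi(x)>0$ for some $x\in(s_1,s_1+\delta]$. Let $a\ge s_1$ be the last zero of $\Pi$ before $x$. By (12) and (13), $Q(x)>\Pi(x)$. Let $p$ solve (5) with $p(x)=\Pi(x)$. It stays positive until some $y_0>s_2$, is negative afterwards, and tends to $-\infty$.

Suppose $y>x$ is the first point with $Q(y)=p(y)$. Then $y\le y_0$, and Step 2 gives $\Pi=p>0$ on $[x,y)$. By (12), (13) and continuity,
$$Q(y)-p(y)\ge\int_a^y(\gamma-\beta)>0,$$
which is impossible. So $Q>p$ on $[x,\infty)$, and Step 2 gives $P_n\to p$ there. This contradicts the uniform boundedness of $P_n$.

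**Step 5: a local estimate.** We show that along a subsequence, for a.e. $x\in(s_1,s_1+\delta)$,
$$\limsup_n\frac{Q_n(x+\ell_n)-Q_n(x)}{\ell_n}\le\frac{Q(x)}A-g_R(x).\tag{14}$$

Let $W_n=[x-3\ell_n,x+3\ell_n]$, and let $\omega_n(x)$ be the sum of the oscillations of $U_n$ and $V_n$ on $W_n$. In Case 1, $\omega_n\to0$ a.e. by a.e. continuity. In the other cases, $\int\omega_n\le K\ell_nN_n\to0$.

Let $D_n^*(x)$ be the supremum of the averages of $D_n$ over subintervals of $[s_1-\delta,s_1+\delta]$ containing $x$. The Hardy–Littlewood inequality [5] states that
$$|\{D_n^*>\eta\}|\le\frac K\eta\int_{s_1-\delta}^{s_1+\delta}D_n.$$
So along a subsequence, $\omega_n(x)\to0$ and $D_n^*(x)\to0$ for a.e. $x$. Fix such an $x$ and write $\ell=\ell_n$. Note that $\beta(x)>0$, and that the play from $x$ stays inside $W_n$ for at least time $\ell/C$.

*Cases 1 and 2.* Here $\sqrt{\varepsilon_n}\ll h_n\ll\ell$. We argue in three parts.

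(a) *We have $\sup_{W_n}P_n^+=o(\ell)$.* Otherwise, along a subsequence, $P_n(y_n)\ge\eta\ell$ for some $y_n\in W_n$ and a fixed $\eta>0$. Put $a_n=\sup\{y<y_n:P_n(y)\le h_n\}$.

For large $n$ we have $a_n>s_1-\delta$, since otherwise (11) would give $Q(s_1)>0$. Lemma 1 then gives $P_n^+(a_n)\le h_n$ and $y_n-a_n\ge\eta\ell/K$.

Consider any $y\in[y_n,s_1+\delta]$ such that $P_n>h_n$ on $(a_n,y]$. By (11), for large $n$,
$$Q_n(y)-P_n(y)\ge-h_n+c_0(y-a_n)-2D_n^*(x)(y-a_n+3\ell)\ge c_1\ell,$$
where $c_1>0$ is independent of $n$ and $y$. By Lemma 2(3), the play from $y$ advances in unit time by at least $c_2\ell$, for a fixed $c_2>0$.

Let $\beta_0>0$ be the minimum of $\beta$ on $[(s_1+x)/2,\,s_1+2\delta]$. If also $P_n(y)\ge\eta\ell$, then Lemma 2(1) gives
$$P_n\ge\eta\ell-K\varepsilon_n>h_n\ \text{ on }[y,y+c_2\ell],\qquad P_n(y+c_2\ell)\ge P_n(y)+\beta_0c_2\ell/2 .$$
We can therefore iterate, starting from $y_n$, until we pass $s_1+\delta$. This gives $\Pi(s_1+\delta)\ge\beta_0(s_1+\delta-x)/2>0$, contrary to Step 4.

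(b) *We have $\sup_{W_n}V_n\to0$.* Otherwise, since $\omega_n(x)\to0$, along a subsequence $V_n\ge\eta>0$ throughout $W_n$. Consider the play from $x$.

If it is nonincreasing, then $u+g_B|\dot x|\ge u+|\dot x|=v\ge\eta$ for time $\ell/C$. So $X\ge\eta\ell/K$, contrary to (a). If it is nondecreasing, then (a) gives $\int_0^{\ell/C}(v-X_t^+)\,dt\ge\eta\ell/K$, contrary to Lemma 2(1).

(c) From any $y\in[x,x+\ell]$, let the defender use full effort until the state reaches $y+\ell$. By (b), this takes time at most $2\ell/A$. By (1), (a) and (b), uniformly in $y$,
$$P_n(y)\le-\beta(x)\ell+o(\ell)\le-\zeta,\qquad\text{where }\zeta:=\beta(x)\ell/2 .$$
So $Q_n-P_n\ge\zeta\gg\sqrt{\varepsilon_n}$ on $[x,x+\ell]$. By Lemma 2(3), a bounded number of unit-time plays cover this interval. Summing (6) over them gives (14), because the total error is $O(\varepsilon_n/\ell)=o(\ell)$.

*Case 3.* Here $\varepsilon_n\ll\ell$, and for large $n$ the pair $(U_n,V_n)$ is constant on $W_n$. Also $\sup_{W_n}P_n^+\to0$, by Step 4 and the one-sided Lipschitz bound applied from points just left of $x$. Three of the four possible values are excluded for large $n$.

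- For $(0,0)$, the play rests and $X=0$. Advancing by $\ell$ and then resting would cost the defender at most $-\beta(x)\ell/2<-\varepsilon_n$.
- For $(0,C)$, Lemma 1 gives $Q_n(x)=0$, while the play has $Y\ge\ell/K>\varepsilon_n$.
- For $(A,C)$, the play is nonincreasing and $\int_0^{\ell/C}(u-X_t)^+dt\ge A\ell/(2C)$, contrary to Lemma 2(2).

So the value is $(A,0)$. Then (4) gives
$$Q_n(x+\ell)-Q_n(x)=\int_x^{x+\ell}(Q_n/A-g_R)+O(\varepsilon_n),$$
which proves (14).

**Step 6: the contradiction.** The difference quotients in (14) are uniformly bounded. Their integrals over $(s_1,y)$ converge to $Q(y)-Q(s_1)$. By the reverse Fatou lemma and Step 3,
$$Q(y)\le\int_{s_1}^y(Q/A-g_R)\qquad(s_1<y<s_1+\delta).$$
The integrand is continuous and equals $-g_R(s_1)<0$ at $s_1$. Hence $Q(y)<0$ for $y$ slightly above $s_1$. This contradicts $Q\ge0$ and proves all three assertions. □
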